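# The Optimal Distortion of Tropical Polarization Distances Is $n^{2/5+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

On a metric graph, the squared tropical polarization distance is the path metric minus the effective resistance (Zhang et al., 2026). We determine how much geometry a distance of this form can carry when the graph is chosen freely. We construct $n$ points in the Euclidean plane that need distortion $\Omega(n^{2/5}/\sqrt{\log n})$ in the tropical distance of every metric graph, whatever its size, genus and edge lengths. The exponent is optimal: distortion $n^{2/5}\operatorname{polylog}n$ suffices for all $n$-point sets in any fixed dimension, and $n^{2/5+o(1)}$ suffices for all $n$-point metric spaces. Consequently, no auxiliary graph extends the closed form to all points of a Jacobian, even approximately and even in genus two. No rule for adding cycles to a spatial tree makes its tropical distances faithful to space in the worst case. The lower bound comes from a nearly linear isoperimetric inequality for tropical polygons, and the upper bound from a Lipschitz folding of finite sets onto graphs.

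## 1 Introduction

A point cloud becomes accessible to tropical geometry once it is placed on a metric graph $\Gamma$. The Abel–Jacobi map then sends it into a flat torus, whose metric pulls back to the tropical polarization distance $d_{\mathrm{Trop}}$. Evaluating this distance is a closest vector problem, which Zhang et al. (2026) solved in closed form:

$$d_{\mathrm{Trop}}(x,y)^2=d_\Gamma(x,y)-M_{AG}(x,y).\tag{1}$$

Here $d_\Gamma$ is the path metric and $M_{AG}$ is the Arakelov–Green distance, or effective resistance. Their CLEARMIND pipeline adds loops to a reconstructed neuron so that its Jacobian registers how the arbor folds in space.

Two improvements suggest themselves. Eq. (1) covers only points of the graph, but one might reach other points of the torus by applying it to a larger graph. Likewise, CLEARMIND closes loops only at the soma, but a richer augmentation might capture the whole spatial geometry. Both depend on one question: how well can a given metric be approximated by $\sqrt{d_\Gamma-M_{AG}}$?

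Flat tori impose little restriction, since they contain every $n$-point metric with distortion $O(\log n)$ (Bourgain, 1985). Points of graphs turn out to be far more constrained. Writing $c_{\mathrm{Trop}}(X)$ for the least distortion over all graphs, we prove (Theorem 3.2) that

$$\sup_{\#X=n}c_{\mathrm{Trop}}(X)=n^{2/5+o(1)}.$$

The paper makes three contributions.

- **A planar obstruction to every graph.** A strip with finely sampled long sides and a coarsely sampled interior needs distortion $\Omega(n^{2/5}/\sqrt{\log n})$. The proof rests on an isoperimetric inequality valid in all metric graphs (Theorem 3.3).
- **A matching construction.** Eq. (1) readily gives distortion $O(\sqrt n)$ for every metric. We lower the exponent to $2/5$ by folding finite sets onto graphs (Theorem 3.4).
- **The sharp dependence on aspect ratio.** For metrics with aspect ratio at most $\Delta$, the worst distortion is $\Theta(\sqrt\Delta)$, and square grids attain it (Proposition 3.6).

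## 2 Related Work

**Metric properties of the Abel–Jacobi map.** Baker and Faber (2011) computed how the map stretches each edge. Cao and Monod (2025) proved $d_{\mathrm{Trop}}\le\sqrt{d_\Gamma}$, which Eq. (1) refines. Micheli et al. (2026) compare the tropical and Euclidean geometries of a graph empirically. These works start from a given graph. We know of no earlier distortion lower bound that holds for all choices of graph.

**Low-distortion embeddings.** Khot and Naor (2006) and Heimendahl et al. (2022) study embeddings in the opposite direction, from flat tori into Hilbert space. Rabinovich and Raz (1998) give topological obstructions to embedding into graphs with few cycles. Our graphs may have arbitrarily many cycles, and the obstruction is electrical. We use two embedding results as black boxes: the light spanners of Filtser and Solomon (2016) and the low-dimensional embeddings of Matoušek (1990).

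**Area and deformation arguments.** Our grid bound adapts the length–area argument of Besicovitch (1952). The isoperimetric inequality replaces its distance functions by harmonic measures, which we control through the resistance identity of Foster (1949). Theorem 3.4 is related to the deformation theorem of Federer and Fleming (1960) and to the width bounds of Guth (2017) and Papasoglu (2020). It needs a Lipschitz bound at all scales for points that may cluster arbitrarily. Its division into long monotone strands and a remainder follows the use of Erdős–Szekeres arguments by Matoušek (1997) and by Alberti, Csörnyei and Preiss (2005).

## 3 Methodology

This section states the results and explains the exponent. Appendix A contains the proofs, and Table 1 locates them.

### 3.1 Tropical Distortion

**Definition 3.1.** For a finite metric space $(X,\rho)$, let $c_{\mathrm{Trop}}(X)$ be the infimum of all $D$ for which there are a metric graph $\Gamma$ and a map $\psi:X\to\Gamma$ with

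$$\rho(x,y)/D\le d_{\mathrm{Trop}}(\psi x,\psi y)\le\rho(x,y)\qquad(x,y\in X).\tag{2}$$

The normalization loses nothing, because multiplying all lengths by $a^2$ multiplies $d_{\mathrm{Trop}}$ by $a$.

**Theorem 3.2 (The distortion exponent).**

1. **Lower bound.** For all large $n$, some $n$-point subset $X$ of the Euclidean plane has $c_{\mathrm{Trop}}(X)\ge c\,n^{2/5}/\sqrt{\log n}$, where $c>0$ is absolute.
2. **Fixed dimension.** For $n\ge2$, every $n$-point set $X\subset\mathbb R^q$ has $c_{\mathrm{Trop}}(X)\le C_q\,n^{2/5}(\log n)^{2q+2}$.
3. **General metrics.** Every $n$-point metric space has $c_{\mathrm{Trop}}(X)\le n^{2/5+o(1)}$.

The subtraction in Eq. (1) is essential for the upper bounds. Both $d_\Gamma$ and $M_{AG}$ are metrics, so the square root of either one needs distortion at least $\sqrt{n-1}$ on $n$ equally spaced collinear points.

### 3.2 An Isoperimetric Inequality

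A *polygon* is a cyclic sequence of points of $\Gamma$ joined by geodesics, with ties broken as in Appendix A.1. The sum of its sides is an integral cycle $Z$. Let $|\operatorname{supp}Z|$ be the total length of the edges on which $Z$ is nonzero.

If the polygon has $M$ sides, each of tropical length at most $\nu$, then $|\operatorname{supp}Z|\le\nu^2M^2$. A circle attains this bound. It becomes nearly linear in $M$ as soon as $Z$ can be filled by short circuits, however many are used.

**Theorem 3.3 (Isoperimetric inequality).** Let $Z$ be the cycle of a polygon with $M\ge2$ sides whose consecutive corners have tropical distance at most $\nu$. If $Z$ is a real linear combination of circuits of length at most $16\nu^2$, then

$$|\operatorname{supp}Z|\le C\nu^2M\log M$$

for an absolute constant $C$.

### 3.3 The Strip

For an integer $\nu\ge2$, consider the rectangle $[0,\nu^5]\times[0,\nu^2]$. Let $X_\nu$ consist of its points in $(\nu\mathbb Z)^2$ and all integer points on its two long sides. Then $\#X_\nu\le3\nu^5$.

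At distortion $D<\nu^2/2$, the fine sampling keeps the two long sides disjoint in $\Gamma$. They cannot cancel, so the boundary cycle connects the two ends of the strip and has length $\Omega(\nu^{10}/D^2)$. The coarse mesh fills this cycle by short circuits, and Theorem 3.3 bounds its length by $O(\nu^6\log\nu)$. Hence $D=\Omega(\nu^2/\sqrt{\log\nu})$.

### 3.4 Folding a Point Set onto a Graph

Give $\mathbb R^q$ the supremum norm, with closed balls $B(p,a)$. For a finite set $V\subset\mathbb R^q$, let $Y$ be the abstract complete metric graph on $V$ with edge lengths $\|v-v'\|$. Write $Y[S]$ for its complete subgraph on $V\cap S$.

**Theorem 3.4 (Folding).** Let $X\subset\mathbb R^q$ have $n$ points and let $2\le N\le n$. Let $r(p)$ be the least radius for which $B(p,r(p))$ contains at least $N$ points of $X$. There is a number $T$ with $1\le T=O_q(\log^{q+1}n)$ such that, for

$$\eta=\frac1{300T},\qquad\Theta=\frac{16\sqrt N}{\eta},\qquad s(x)=\frac{\eta\,r(x)}{4N},$$

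some finite $V\subset\mathbb R^q$ and some $\Psi:X\to Y$ satisfy:

1. $\|v-v'\|\ge r(v)/\Theta$ for distinct $v,v'\in V$;
2. $\Psi$ is $800T$-Lipschitz for the path metric of $Y$;
3. $\Psi(x)\in Y[B(x,r(x)/50)]$ for every $x\in X$;
4. $\Psi(x)=\Psi(y)$ whenever $\|x-y\|\le s(x)$.

We square and double the edges of $Y$, and attach small pendant graphs to separate the points that $\Psi$ merges. Up to logarithms, nearby pairs then lose a factor of at most $N$. A long path behaves as if it crossed at most $n/N$ balls with $\sqrt N$ edges each, so distant pairs lose at most $(n/\sqrt N)^{1/2}$. The two losses agree at $N=n^{2/5}$.

### 3.5 Consequences for the Closed Form and for Cycle Augmentation

The Jacobian of a figure-eight with equal loops is a square torus. It contains a scaled isometric copy of every finite planar set, so Theorem 3.2 gives the following.

**Corollary 3.5 (Reach of the closed form).** For all large $n$, a Jacobian of genus two contains $n$ points whose distances cannot be represented as $\sqrt{d_\Gamma-M_{AG}}$, on any graph, with distortion below $c\,n^{2/5}/\sqrt{\log n}$. Any $n$ points of any flat torus have such a representation with distortion $n^{2/5+o(1)}$.

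Theorem 3.2 also applies to every procedure that builds a metric graph on $n$ samples in $\mathbb R^3$. The best such procedure reproduces Euclidean distances by tropical distances with worst-case distortion $n^{2/5}$, up to logarithms. In terms of the ratio between the largest and smallest distance, the answer is sharp up to a constant.

**Proposition 3.6 (Aspect ratio).** If all nonzero distances of $X$ lie in $[1,\Delta]$, then $c_{\mathrm{Trop}}(X)\le\sqrt{2\Delta}$. The Euclidean grid $\{0,\dots,m\}^2$ has $c_{\mathrm{Trop}}\ge\sqrt m/6$.

## 4 Conclusion

The identity that makes tropical distances easy to compute also limits the metrics they can express, and $2/5$ is the exact exponent of that limit. The worst case already occurs in the plane. The optimal power of $\log n$ in fixed dimension remains open. Our results concern the tropical distance itself and make no claim about the accuracy of classifiers built on the spectrum of $M_{AG}$.

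## Appendix A: Mathematical Foundations and Proofs

*Table 1: Proof roadmap.*

| Statement | Proved in |
|---|---|
| Isoperimetric inequality (Theorem 3.3) | Section A.2 |
| Lower bound (Theorem 3.2(1)) and aspect ratio (Proposition 3.6) | Section A.3 |
| Folding (Theorem 3.4) | Sections A.4 and A.5 |
| Upper bounds (Theorem 3.2(2), (3)) | Section A.6 |

### A.1 Standing conventions

Metric graphs are finite and connected, and may have parallel edges. We subdivide edges whenever convenient. We write $|H|$ for the length of a subgraph and $\#S$ for cardinality.

Put $R=M_{AG}$ and $t=d_{\mathrm{Trop}}^2$. For a path $\sigma$, the symbols $R(\sigma)$ and $t(\sigma)$ refer to its endpoints. Chains carry the norm $\|f\|_\ell^2=\sum_e\ell_ef_e^2$, and $\pi$ is the orthogonal projection onto cycles.

We use that $d_{\mathrm{Trop}}$ is a pseudometric and that $R$ is a metric. By Zhang et al. (2026, Theorem 3.3), every path $\gamma$ from $x$ to $y$ satisfies

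$$t(x,y)=d_\Gamma(x,y)-R(x,y)\le\ell(\gamma)-R(x,y)=\|\pi[\gamma]\|_\ell^2.\tag{3}$$

To select geodesics, fix a model containing all corners as vertices and number its edges. Among shortest paths, choose the one minimizing $\sum2^{-j}$ over its edge numbers $j$. Subpaths of chosen geodesics are then chosen geodesics. In particular, two chosen geodesics meet in a subpath or not at all.

**Lemma A.1 (Consequences of the closed form).**

1. If subpaths $\sigma_j$ of a geodesic $\gamma$ have disjoint interiors, then $\sum_jt(\sigma_j)\le t(\gamma)$.
2. The cycle $Z$ of a polygon with corners $x_i$ satisfies
$$|\operatorname{supp}Z|\le\sum_e\ell_e|Z_e|\le\Big(\sum_id_{\mathrm{Trop}}(x_i,x_{i+1})\Big)^2.$$
3. When two graphs are glued at one point, $t$ is unchanged on each and adds across that point.
4. Let $Y$ be a metric graph with a specified vertex set and no self-loops. Form $Y^\sharp$ by replacing each edge of length $a$ with two parallel edges of length $a^2$, and identify $Y$ linearly with one copy. Then $d_{\mathrm{Trop}}\le d_Y$ on $Y$. Moreover, any $p,p'\in Y$ are joined by a path in $Y$ with $t(p,p')\ge\frac12\sum a^2$, summed over the edges it traverses completely.

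*Proof.* (1) Along a geodesic, $d_\Gamma$ is additive and $R$ is subadditive. Now use $t\ge0$.

(2) Integrality gives $\sum_e\ell_e|Z_e|\le\|Z\|_\ell^2$. Write $Z=\pi Z$ as the sum of the projections of the sides, and apply Eq. (3).

(3) Both $d_\Gamma$ and $R$ have this property.

(4) Let $\sigma$ occupy a fraction $\theta$ of an edge of $Y^\sharp$ of length $a^2$. The rest of the graph has resistance $b\le a^2$ between the ends of this edge. The parallel law gives

$$\ell(\sigma)-R(\sigma)=\frac{\theta^2a^4}{a^2+b}\in\big[\tfrac12\theta^2a^2,\ \theta^2a^2\big].$$

Eq. (3) and the triangle inequality give the upper bound. For the lower bound, choose a geodesic of $Y^\sharp$ inside the distinguished copy and apply (1). ∎

### A.2 The isoperimetric inequality

Rescale so that $\nu=1$. Let $x_i$ be the corners, $\gamma_i$ the sides, and $U=\bigcup_i\gamma_i$. A *node* is a corner or a point of valence at least three in $U$. The nodes cut $U$ into *arcs*, each contained in some side. By Lemma A.1(1), any subpaths $\sigma$ of arcs with disjoint interiors satisfy

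$$\sum_\sigma t(\sigma)\le M.\tag{4}$$

For an arc $e$ put $w_e=\min(\ell_e,1)$, and let $W=\sum_ew_e$. Theorem 3.3 follows from the next two lemmas.

**Lemma A.2 (Little length lies near junctions).** $W=O(M\log M)$.

*Proof.* Every node on $\gamma_i$ is an endpoint of some intersection $\gamma_i\cap\gamma_j$. Hence there are at most $2M^2$ nodes.

We claim that at least three arcs leave any nonempty set $B$ of nodes containing no corner. Every side meeting $B$ uses at least two of these arcs. If there were only two, all such sides would coincide between them, by the choice of geodesics. The nodes of $B$ would then have valence two, which is impossible.

For $0<a<1$, let $k(a)$ count the components formed by all nodes and the arcs with $w_e\le a$. By the claim, at least $\frac32(k(a)-M)$ arcs have $w_e>a$. A minimum spanning tree for the weights $w$ therefore has weight

$$\int_0^1(k(a)-1)\,da\le\tfrac23W+M.$$

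We now use Filtser and Solomon (2016, Corollary 5). For $0<\delta<1$, every connected weighted graph on $k$ vertices has a spanning subgraph that stretches distances by $O(\delta^{-1}\log k)$ and weighs at most $1+\delta$ times a minimum spanning tree. For parallel edges, first keep only a lightest one. With $\delta=1/4$, the arcs outside this subgraph have total weight at least $W/6-5M/4$. Each of them has a detour of weight $O(w_e\log M)$.

Let $\kappa_e^w=1-R_U^w(e)/w_e$, where $R_U^w$ is resistance in $U$ with lengths $w$. Define $\kappa_e^\ell$ likewise. The detours give $\kappa_e^w\ge c/\log M$ outside the subgraph, so

$$W/6-5M/4\le C\log M\sum_ew_e\kappa_e^w.$$

By Foster's identity, $\sum_e\kappa_e^w$ and $\sum_e\kappa_e^\ell$ both equal the genus of $U$. If $w_e<1$, then $w_e=\ell_e$, and Rayleigh monotonicity gives $\kappa_e^w\ge\kappa_e^\ell$. Thus $\sum(1-w_e)\kappa_e^w\ge\sum(1-w_e)\kappa_e^\ell$, and consequently

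$$\sum_ew_e\kappa_e^w\le\sum_ew_e\kappa_e^\ell\le\sum_e\big(\ell_e-R_U^\ell(e)\big)\le\sum_et(e)\le M.$$

The third inequality uses $R_U^\ell\ge R$. The last two displays prove the lemma. ∎

**Lemma A.3 (Long arcs must cancel).** If $Z$ is a linear combination of circuits of length at most $16$, then $H=\operatorname{supp}Z$ has length $O(W+M)$.

*Proof idea.* If $H$ is much longer, some stretch of it is almost electrically insulated. Two harmonic measures wrap that stretch around a triangle in the plane. They have too little energy for the short circuits to fill the triangle.

*Proof.* The set $H$ is a union of arcs, and $Z$ is constant along each arc. Put $\Lambda=2^{20}$. In the interior of every arc $e\subset H$ longer than $\Lambda$, place $\lceil\ell_e/\Lambda\rceil$ *marks* at consecutive distances $\Lambda$. Call the pieces between consecutive marks *segments*.

Let $K$ be the number of marks. At most $W$ arcs are marked, so there are at least $K-W$ segments. Also $|H|\le\Lambda(K+W)$. It suffices to show $K=O(W+M)$, and we may assume $K>0$.

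*Harmonic measures.* For a mark $v$, let $h_v:\Gamma\to[0,1]$ equal $1$ at $v$, vanish at the other marks, and be harmonic elsewhere. Then $\sum_vh_v=1$. Split the energy $\mathcal E(h)=\int_\Gamma h'^2$ as $\mathcal E_0+\mathcal E_1$, where

$$\mathcal E_0(h)=\sum_\sigma\frac{(\Delta_\sigma h)^2}{\Lambda},\qquad
\mathcal E_1(h)=\int_{\Gamma\setminus\bigcup\sigma}h'^2+\sum_\sigma\int_\sigma\Big(h'-\frac{\Delta_\sigma h}{\Lambda}\Big)^2.$$

Here $\sigma$ runs over segments and $\Delta_\sigma h$ is the increment along $\sigma$.

Let $L=L_0+L_1$ be the Gram matrices of the functions $h_v$ for these forms. The matrix $L$ is the Kron reduction of $\Gamma$ to the marks. It is therefore a connected Laplacian with the same effective resistances (Dörfler and Bullo, 2013). Since $R(\sigma)=\Lambda-t(\sigma)$, Eq. (4) gives

$$\operatorname{tr}(L^+L_1)=K-1-\sum_\sigma R(\sigma)/\Lambda\le W+M.$$

A Laplacian is bounded by twice its diagonal. So for $b\perp\mathbf1$,

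$$b^\top L^+b=\max_u\,(2b^\top u-u^\top Lu)\ge\tfrac12\sum_vb_v^2/L_{vv}.$$

The matrix $L_1$ is a sum of matrices $bb^\top$ with $b\perp\mathbf1$. It follows that

$$\sum_v\frac{\mathcal E_1(h_v)}{\mathcal E(h_v)}\le2(W+M).$$

Call $v$ *clean* if its term in this sum is at most $2^{-14}$. All but $O(W+M)$ marks are clean. Since $\mathcal E_0(h_v)\le2/\Lambda$, a clean mark has

$$\mathcal E(h_v)\le4/\Lambda,\qquad\mathcal E_1(h_v)\le2^{-12}/\Lambda.\tag{5}$$

Moreover, $\sum_v\int_Hh_v=|H|$, so at most $(K+W)/4$ marks have $\int_Hh_v>4\Lambda$.

At most $3W$ marks fail to be the second of four consecutive marks on an arc. Hence, if $K$ exceeds a sufficiently large multiple of $W+M$, some arc has consecutive marks $v^-,v,w,w^+$ with $v,w$ clean and $\int_Hh_v\le4\Lambda$. We show that this is impossible.

Consider the piecewise linear map $\phi=(h_v,h_w):\Gamma\to\mathbb R^2$. Let $\mathcal A$ be the area of the set of points outside $\phi(\Gamma)$ around which $\phi_*Z$ has nonzero winding number.

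*Lower bound on $\mathcal A$.* Let $I$ be the part of the arc from $v^-$ to $w^+$. Write $Z=j[I]+Z'$, where $j\ne0$ and $Z'$ is supported on the closure of $H\setminus I$. Both ends of $I$ map to the origin, so both summands map to cycles.

By Eq. (5) and Cauchy–Schwarz, each coordinate of $\phi$ stays within $1/64$ of its linear interpolant on every segment. On $I$, the interpolant runs once around the triangle with corners $(0,0),(1,0),(0,1)$. Hence $\phi(I)$ winds once around every point of the square $[\frac14,\frac38]^2$.

The part of $H$ where $h_v\ge1/4$ has length at most $16\Lambda$. The energy of $h_v$ outside $I$ is at most $\mathcal E_1(h_v)$. Therefore $h_v(H\setminus I)\cap[\frac14,\frac38]$ has measure at most

$$\int_{(H\setminus I)\cap\{h_v\ge1/4\}}|h_v'|\le\sqrt{16\Lambda\cdot2^{-12}/\Lambda}=\tfrac1{16}.$$

So at least half of the vertical lines through the square miss $\phi_*Z'$. On those lines its winding number is zero. This gives $\mathcal A\ge2^{-7}$.

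*Upper bound on $\mathcal A$.* For each circuit $c$ of length at most $16$, take a closed disc of radius $\operatorname{diam}\phi(c)$ centred on $\phi(c)$. Its squared radius is at most $16\int_c|\phi'|^2$. By linearity, the winding number of $\phi_*Z$ vanishes outside these finitely many discs.

Vitali's covering lemma gives a disjoint subfamily whose triples cover all the discs. Disjoint discs come from disjoint circuits. Hence

$$\mathcal A\le9\pi\cdot16\,\big(\mathcal E(h_v)+\mathcal E(h_w)\big)\le1152\pi/\Lambda<2^{-7},$$

a contradiction. ∎

### A.3 The strip and the grid

*Proof of Theorem 3.2(1).* Let $\psi:X_\nu\to\Gamma$ satisfy Eq. (2). We show $D\ge c\nu^2/\sqrt{\log\nu}$, so we may assume $D<\nu^2/2$.

On each side of the rectangle, join the images of consecutive samples by chosen geodesics. This gives chains $A_b,A_t$ for the bottom and top, directed rightwards, and $A_l,A_r$ for the left and right, directed upwards. Let $U_b,U_t,U_l,U_r$ be the corresponding unions of geodesics, and put

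$$Z_{\mathrm{fine}}=A_b+A_r-A_t-A_l.$$

*The support is short.* Let $Z$ be the cycle of the boundary polygon that uses only the samples in $(\nu\mathbb Z)^2$. This polygon has $2(\nu^4+\nu)$ sides. The cycle $Z$ is the sum of the cycles of the mesh cells. By Lemma A.1(2), each cell cycle has support of length at most $16\nu^2$, so it is a combination of circuits of at most that length. Thus Theorem 3.3 applies to $Z$.

The difference $Z_{\mathrm{fine}}-Z$ is the sum of the cycles of $2\nu^4$ polygons of tropical perimeter at most $2\nu$. Applying Lemma A.1(2) to these gives

$$|\operatorname{supp}Z_{\mathrm{fine}}|\le|\operatorname{supp}Z|+8\nu^6\le C\nu^6\log\nu.\tag{6}$$

*The support is long.* By Lemma A.1(1), every point of $U_b$ or $U_t$ is within tropical distance $1$ of the image of a sample on its side. Since $\nu^2/D>2$, these two sets are disjoint. Similarly, the tropical distance between $U_l$ and $U_r$ is at least $\nu^5/D-2\nu\ge\nu^5/(2D)$.

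Restrict $Z_{\mathrm{fine}}$ to the edges of $U_b$. The result is

$$A=A_b+A_r|_{U_b}-A_l|_{U_b}.$$

Its boundary is supported on $U_l\cup U_r$ and has total mass $1$ on $U_r$. On each component of $\operatorname{supp}A$, the boundary has total mass zero. So some component meets both $U_l$ and $U_r$. Since $d_\Gamma\ge t$,

$$|\operatorname{supp}Z_{\mathrm{fine}}|\ge\nu^{10}/(4D^2).$$

Comparison with Eq. (6) gives the bound on $D$. For general $n$, take the largest $\nu$ with $3\nu^5\le n$ and add arbitrary planar points. ∎

*Proof of Proposition 3.6.* Apply Lemma A.1(4) to the complete graph on $X$ with edge lengths $\sqrt\rho$. It gives $\rho/2\le t\le\rho$, which proves the upper bound.

Now let $\psi$ embed the grid as in Eq. (2). We may assume $D<m/2$. Define $U_b,U_t,U_l,U_r$ and the boundary cycle as above. Opposite sets have path distance at least $a=(m/D-2)^2$. Put

$$f=\min(a,d_\Gamma(\cdot,U_l)),\qquad g=\min(a,d_\Gamma(\cdot,U_b)).$$

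The integral of $f\,dg$ over the boundary cycle is $a^2$, since only the right side contributes.

Over a circuit of length $b$, this integral has absolute value at most $b^2$. By Lemma A.1(2), each of the $m^2$ cell cycles is a sum of circuits of total length at most $16$. Hence $a^2\le256m^2$, and so $m/D\le2+4\sqrt m\le6\sqrt m$. ∎

### A.4 One folding step

From now on, $\mathbb R^q$ has the supremum norm. Suppose that certain pairs of points, called *jumps*, are given symmetric nonnegative costs. A *route* is a finite sequence of steps. Each step is either a jump or a *plain* step, whose cost is its length.

**Lemma A.4 (From routes to maps).** Suppose every route from $p$ to $p'$ satisfies $\|p-p'\|\le\lambda\cdot\mathrm{cost}+\Delta$. Then there is a $\lambda$-Lipschitz map $G:\mathbb R^q\to\mathbb R^q$ that moves points by at most $\Delta$ and sends the ends of each jump to within $\lambda$ times its cost.

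*Proof.* Let $\rho'$ be the infimal route cost, a pseudometric. Use McShane's formula $G_j(p)=\inf_{p'}\big(p'_j+\lambda\rho'(p,p')\big)$. Then $p_j-\Delta\le G_j(p)\le p_j$, and $G_j$ is $\lambda$-Lipschitz for $\rho'$. ∎

**Lemma A.5 (Local folding).** Let $0<\epsilon\le1$, and let $P$ be a family of at most $N$ points of $\mathbb R^q$, with repetitions allowed. There are a subfamily $Q$, a coordinate $i$, and a $\lambda$-Lipschitz map $G:\mathbb R^q\to\mathbb R^q$ moving points by at most $16\sqrt N$, such that

$$\|Gp-Gp'\|\le\lambda|p_i-p_i'|\le3\lambda\tag{7}$$

whenever $p,p'$ lie in one component of $\bigcup_{x\in Q}B(x,1)$. Moreover, one of the following holds:

- **Type (a):** $\lambda=1+\epsilon$ and $\#Q\ge\#P/(8q)$.
- **Type (b):** $\lambda=1$ and $\#Q\ge\frac12(\epsilon/18)^q\,\#P$.

*Proof idea.* Long monotone strands are few, and a route can exploit each of them only once. In their absence, well-spaced boxes can be contracted without expanding any distance.

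*Proof.* An *$i$-strand* is a subfamily in which every pair satisfies $\|x-y\|\le(1+\epsilon)|x_i-y_i|$. Repeatedly remove strands with at least $\sqrt N$ members, in any coordinate, until none remains. At most $\sqrt N$ strands are removed.

*Case (a): at least half of $P$ is removed.* For some $i$, the removed $i$-strands contain at least $\#P/(2q)$ points. Among these points, let $Q$ be a largest class of $\lfloor x_i\rfloor$ modulo $4$. On each component of $\bigcup_QB(x,1)$, the $i$th coordinate varies by at most $3$. Allow jumps within components at cost $|p_i-p_i'|$.

Consider a route from $p$ to $p'$, and give each of its points a *time*, the cost accumulated so far. Inside each jump, insert a nonempty sequence of points of $Q$ from that component, so that consecutive distances are at most $2$. Give the inserted points the time at which the jump starts. For any two points of the expanded sequence, the $i$th coordinates differ by at most the time difference plus $6$.

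Follow the expanded sequence with one change. On reaching an inserted point, skip to the last inserted point on the same strand, and then take the next step. There are at most $\sqrt N$ skips, counting trivial ones. Each has length at most $1+\epsilon$ times its time difference, plus $12$. At most $2\sqrt N$ other steps touch an inserted point, and each has length at most $2$. All remaining steps are plain. Thus

$$\|p-p'\|\le(1+\epsilon)\,\mathrm{cost}+16\sqrt N,$$

and Lemma A.4 gives $G$.

*Case (b): at least half of $P$ remains.* Put $b=\lceil17/\epsilon\rceil\le18/\epsilon$. Among the remaining points, let $Q$ be a largest class of the vector $\lfloor x\rfloor$ modulo $b$. The components of $\bigcup_QB(x,1)$ correspond to the occupied unit boxes and have diameter at most $3$.

Choose a representative from $Q$ in each component. It is within $2$ of the whole component, and distinct representatives are at least $16/\epsilon$ apart. Allow jumps within components at cost zero.

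Consider a route from $p$ to $p'$ of cost less than $\|p-p'\|$. After shortcutting, it jumps in each component at most once. Let $a_1,\dots,a_m$ represent these components, in order. The broken line $p,a_1,\dots,a_m,p'$ has length at most $\mathrm{cost}+4m$.

Reversing the route if necessary, choose $i$ with $p_i'-p_i=\|p'-p\|$. The nonnegative defects

$$\beta_j=\|a_{j+1}-a_j\|-(a_{j+1}-a_j)_i$$

then sum to at most $4m$. Put $u_j=8(j-1)-\sum_{l<j}\beta_l$. This sequence starts at $0$, ends at no less than $4m-8$, and rises by at most $8$ per step. So at least $m/2$ indices $j$ satisfy $u_j=\max_{l\le j}u_l$.

Between two such indices $j<j'$, the defects sum to at most $8(j'-j)$. This is at most an $\epsilon/2$ fraction of the length of the broken line between them. Therefore

$$(a_{j'}-a_j)_i\ge(1-\epsilon/2)\|a_{j'}-a_j\|\ge\|a_{j'}-a_j\|/(1+\epsilon).$$

These representatives form a strand among the remaining points, so $m<2\sqrt N$. Every route thus satisfies $\|p-p'\|\le\mathrm{cost}+8\sqrt N$. Lemma A.4 gives a $1$-Lipschitz map that is constant on each component. ∎

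### A.5 Folding at a variable scale

We use the notation of Theorem 3.4. The function $r$ is positive and $1$-Lipschitz, and $B(p,r(p)/2)$ contains fewer than $N$ points of $X$.

**Lemma A.6 (Localization).** There is $\chi=\chi(q)$ with the following properties.

1. For every $P\subset X$ there are centres $z\in X$ whose balls $B(z,r(z)/2)$ are disjoint and whose *patches* $P_z=P\cap B(z,r(z)/100)$ together contain at least $\#P/\chi$ points.
2. Suppose some of these centres are given $\lambda$-Lipschitz maps $G_z$, with $\lambda\ge1$, that move points by at most $\eta r(z)$. Then some $(\lambda+4\eta)$-Lipschitz map $G$ agrees with each $G_z$ on $B(z,r(z)/4)$ and satisfies $\|Gp-p\|\le2\eta r(p)$ everywhere.

*Proof.* (1) Scan $X$ in decreasing order of $r$. Select a point unless it lies in $B(z,r(z)/100)$ for an earlier selected $z$. These small balls cover $X$.

If the half-radius balls of selected points $z,z'$ meet, then $r(z')/r(z)\in[\frac13,3]$ and $\|z-z'\|\le2r(z)$. For fixed $z$, such points $z'$ are $r(z)/300$-separated, so their number is bounded in terms of $q$. Colour the selected points with $\chi(q)$ colours so that half-radius balls of one colour are disjoint. Take the colour whose patches contain the most points.

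(2) Choose $4/r(z)$-Lipschitz cutoffs $\varphi_z$ with values in $[0,1]$, equal to $1$ on $B(z,r(z)/4)$ and to $0$ outside $B(z,r(z)/2)$. Put

$$Gp=p+\sum_z\varphi_z(p)(G_zp-p).$$

This map is $(\lambda+4\eta)$-Lipschitz on each half-radius ball and is the identity elsewhere. Summing along line segments gives the global bound. The displacement bound holds because $r(p)\ge r(z)/2$ on each ball. ∎

*Proof of Theorem 3.4.* Set

$$T_a=16q\chi\ln n+1,\qquad\epsilon=\frac1{2T_a},\qquad T_b=4\chi(18/\epsilon)^q\ln n+1,$$

and $T=(\chi\ln n+1)+T_a+T_b$.

We work in at most $T$ rounds, starting from $F_0=\mathrm{id}$. Round $k$ uses Lemma A.6 to produce a $(\lambda_k+4\eta)$-Lipschitz map $G_k$, and sets $F_k=G_kF_{k-1}$. At most $T_a$ rounds will have $\lambda_k=1+\epsilon$, and the others will have $\lambda_k=1$. Throughout the construction we therefore have

$$\prod_k(\lambda_k+4\eta)\le e^{1/2+4/300}<2,\qquad\|F_kx-x\|\le3k\eta\,r(x)\le\frac{r(x)}{100}.\tag{8}$$

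The displacement bound follows by induction from Lemma A.6(2).

*Stage 1: merging close points.* Start with $P=X$. In each round, choose patches for $P$. For a centre $z$, allow a free jump between $F_{k-1}x$ and $F_{k-1}y$ whenever $x\in P_z$ and $y\in X\cap B(x,s(x))$.

These jumps have length at most $\eta r(z)/N$. They involve fewer than $N$ points, all in $B(z,r(z)/4)$. A route without repeated points uses fewer than $N$ jumps, so Lemma A.4 applies with $\lambda=1$ and $\Delta=\eta r(z)$.

Glue the resulting maps and remove the patches from $P$. After $k_0\le\chi\ln n+1$ rounds, $P$ is empty. We then have

$$F_{k_0}x=F_{k_0}y\qquad\text{whenever }x,y\in X\text{ and }\|x-y\|\le s(x).\tag{9}$$

*Stage 2: removing points.* Restart with $P_{k_0}=X$. In round $k$, choose patches for $P_{k-1}$. In the patch of $z$, apply Lemma A.5 to the current positions $F_{k-1}x$, with $u_z=r(z)/\Theta$ as the unit of length. The displacement is at most $16\sqrt N\,u_z=\eta r(z)$.

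Keep the patches of one type, chosen to hold at least half of all patch points. Glue their maps, and remove their subfamilies $Q$ to obtain $P_k$. A round of type (a) removes a fraction at least $1/(16q\chi)$. A round of type (b) removes a fraction at least $(\epsilon/18)^q/(4\chi)$. So there are at most $T_a$ and $T_b$ such rounds, as promised.

Let $k_1$ be the last round, so that $P_{k_1}=\emptyset$. Put $F=F_{k_1}$ and $m(x)=r(Fx)/\Theta$.

A *group* of round $k$ consists of all $y\in P_{k-1}$ for which $F_{k-1}y$ lies in a given component from Lemma A.5, for a kept centre $z$. These components lie in $B(z,r(z)/25)$. The groups of a round are disjoint and contain every point removed in that round. By Eqs. (7) and (8), members $x,y$ of one group satisfy

$$u_z/2\le m(x)\le2u_z,\qquad\|Fx-Fy\|\le6u_z\le12\,m(x).\tag{10}$$

*The target graph.* Choose $V\subset F(X)$ maximal subject to $\|v-v'\|\ge\max(r(v),r(v'))/\Theta$ for distinct $v,v'$. This gives property (1). By maximality, every $Fx$ is within $2m(x)$ of $V$.

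Any two points of a subgraph $Y[S]$ are joined within it by a geodesic of $Y$. Indeed, the part of a path between its first and last vertices can be replaced by a single edge.

*Restoring the points.* Put

$$E_k=2+13(k_1-k)\le15T,\qquad L_k=200T\prod_{l>k}(\lambda_l+4\eta)\le400T.$$

By downward induction on $k$, we define $\Psi$ on $P_k$ so that

$$\Psi(x)\in Y[B(Fx,E_km(x))],\qquad d_Y(\Psi x,\Psi y)\le L_k\|F_kx-F_ky\|.\tag{11}$$

For $k=k_1$ there is nothing to define. Suppose Eq. (11) holds for some $k>k_0$. Points and pairs in $P_k$ then satisfy it for $k-1$ as well.

Consider a group of round $k$, and let $f(y)=(F_{k-1}y)_i$, with $i$ as in Eq. (7). Its members in $P_k$ satisfy

$$d_Y(\Psi y,\Psi y')\le L_k\lambda_k|f(y)-f(y')|.$$

On these members, therefore, $\Psi=\omega\circ f$ for an $L_k\lambda_k$-Lipschitz map $\omega$ on a finite subset of $\mathbb R$.

Extend $\omega$ to $\mathbb R$ by constant-speed geodesics between consecutive values, and by constants beyond the extreme values. Take these geodesics in $Y[S]$, where $S$ is the union of the balls $B(Fy,E_km(y))$ over the group. If the group has no member in $P_k$, let $\omega$ be constant at a vertex in $S$.

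Define $\Psi=\omega\circ f$ on the removed members. The Lipschitz bound for $k-1$ then holds within the group.

For members $x,y$, Eq. (10) gives $m(y)\le(1+12/\Theta)m(x)$. Since $12E_k\le\Theta$, we obtain $S\subset B(Fx,(E_k+13)m(x))$. This proves the location bound for $k-1$.

It remains to consider a removed point $x$ and a point $y\in P_{k-1}$ outside its group. Then $\delta=\|F_{k-1}x-F_{k-1}y\|>u_z$, so $m(x)\le2\delta$ and $m(y)\le3\delta$. The location bounds give

$$d_Y(\Psi x,\Psi y)\le\|Fx-Fy\|+2E_{k-1}\big(m(x)+m(y)\big)\le(2+150T)\delta\le L_{k-1}\delta.$$

This completes the induction.

At $k=k_0$, Eqs. (8), (9) and (11) give properties (2) and (4). Property (3) follows from $r(x)/100+15T\,m(x)\le r(x)/50$. ∎

### A.6 The tropical embedding

*Proof of Theorem 3.2(2).* Passing to the supremum norm costs a factor $\sqrt q$. Apply Theorem 3.4 with $N=\lceil n^{2/5}\rceil$.

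*The graph.* Link $x,y\in X$ when $\|x-y\|\le\max(s(x),s(y))$, and call the connected components *classes*. The map $\Psi$ is constant on each class.

A link starting in $B(x,r(x)/2)$ has length at most $2s(x)$. A sequence of links from $x$ without repeated points could leave this ball only within its first $N$ steps. Those steps cover at most $\eta r(x)/2$, so it never leaves. The class $J$ of $x$ therefore lies in this ball and has fewer than $N$ points. Also $s_J:=\min_Js\ge s(x)/2$.

Let $Y_J$ be the complete graph on $J$ and one new vertex $o_J$. Give edges within $J$ their lengths in $\mathbb R^q$, and give edges at $o_J$ length $s_J$. Form $\Gamma$ from $Y^\sharp$ by gluing each $Y_J^\sharp$ at $o_J$ to the point $\Psi(J)$. Send each $x$ to its vertex in $Y_J^\sharp$.

Fix $x\in J$ and $y\ne x$, and put $\rho=\|x-y\|$. We estimate $t(x,y)$ using Lemma A.1(3) and (4).

*Expansion.* If $y\in J$, then $t(x,y)\le\rho^2$. Otherwise $s(x),s(y)<\rho$, and

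$$t(x,y)\le s(x)^2+(800T\rho)^2+s(y)^2=O(T^2\rho^2).$$

*Nearby pairs.* A path in $Y_J$ either uses an edge at $o_J$ or has fewer than $N$ edges. Hence $t(x,y)\ge\frac12\min(s_J^2,\rho^2/N)$, whether or not $y\in J$. If $\rho\le r(x)$, it follows that

$$t(x,y)\ge\tfrac12\Big(\frac{\eta\rho}{8N}\Big)^2.$$

By symmetry, the same holds if $\rho\le r(y)$.

*Distant pairs.* Suppose $\rho>\max(r(x),r(y))$, so the two classes differ. Take the path from $\Psi x$ to $\Psi y$ given by Lemma A.1(4), and let $v_0,\dots,v_m$ be its vertices. By Theorem 3.4(3), $\|v_m-v_0\|\ge\rho/2$. With $f(p)=\|p-v_0\|$, the intervals between consecutive values $f(v_j)$ therefore cover $[0,\rho/2]$.

Put $\beta=\rho N/(32n)$, and call an edge *short* if its length is below $\beta/\Theta$. If $v_jv_{j+1}$ is short, then $r(v_j)<\beta$ by Theorem 3.4(1). So every $\xi$ in its interval satisfies $|f(x')-\xi|\le2\beta$ for at least $N$ points $x'\in X$. The set of such $\xi$ has measure at most $4\beta n/N=\rho/8$.

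The other edges thus have total length at least $\rho/4$. Consequently

$$t(x,y)\ge\frac12\cdot\frac\beta\Theta\cdot\frac\rho4=\Omega\Big(\frac{\rho^2\sqrt N}{nT}\Big).$$

Combining the three estimates, the distortion is

$$O\Big(T\max\big(TN,\ (nT)^{1/2}N^{-1/4}\big)\Big)=O(T^2n^{2/5})=O_q\big(n^{2/5}\log^{2q+2}n\big).\qquad∎$$

*Proof of Theorem 3.2(3).* For every fixed $q\ge3$, every $n$-point metric space embeds in Euclidean $\mathbb R^q$ with distortion $O(n^{2/q}\log^{3/2}n)$ (Matoušek, 1990). Composing with part (2) gives

$$c_{\mathrm{Trop}}(X)\le C_q\,n^{2/5+2/q}(\log n)^{2q+4}.$$

Since $q$ is arbitrary, the exponent is $2/5+o(1)$, uniformly in $X$. ∎
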